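# Tight Convergence Rates for Meta Curvature-Aware Minimization without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-based optimizers are a common tool for domain generalization. One of them, Meta Curvature-Aware Minimization (MeCAM) of Chen et al., has an $O(\log T/\sqrt T)$ guarantee for smooth losses. However, it is run on ReLU networks, whose losses are in general neither smooth nor weakly convex. We remove the smoothness assumption. We require only that the loss become weakly convex after adding some convex $\kappa$-Lipschitz function, which the algorithm never sees. This covers deep ReLU networks with back-propagation on bounded parameter sets. For the unchanged algorithm and schedule, we prove a dimension-free stationarity bound that contains the original theorem when $\kappa=0$ and has order $\kappa^2/\log^2T$ when $\kappa>0$. A matching lower bound holds for every deterministic schedule. Finally, we show that a momentum base optimizer with a smaller radius attains $O(1/\sqrt T)$ on the whole class.

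## 1. Introduction

Neural networks often lose accuracy on domains that they did not see in training. Sharpness-Aware Minimization (SAM) [2] and its variants are used to reduce this effect by favoring flat regions of the loss.

MeCAM [1] combines three gradients, taken at the iterate $\theta_t$ and at two symmetric points $\theta_t\pm\delta_t$. Its convergence theorem [1, Theorem 3.4] assumes an $L$-smooth loss, bounded stochastic gradients, and a learning rate and radius proportional to $1/\sqrt t$. It bounds the average squared gradient norm at all three points by $O(\log T/\sqrt T)$.

For smooth losses there is little left to gain in $T$, since $1/\sqrt T$ is optimal already for stochastic gradient descent (SGD) [8]. The larger gap is in the hypothesis. The experiments of [1] use ResNet-50, and even the one-neuron loss $(1-\max\{\theta,0\})^2$ has a concave kink. Such a kink rules out the descent lemma. It also rules out the Moreau-envelope argument for weakly convex losses.

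We give a different argument. We write the loss as a weakly convex function minus a convex one. The first is compared with the past of the trajectory and the second with its future. This gives a descent inequality at every time scale, with an error term at each. The errors at different scales are nearly orthogonal, so they cannot all be large.

This paper makes three contributions.

1. We extend the convergence theorem of MeCAM to a class that contains ReLU networks, and we allow the three gradients to share a mini-batch. To our knowledge, this is the first dimension-free finite-time bound on this class even for plain SGD or SAM.
2. We prove that the resulting order $\kappa^2/\log^2T$ is exact.
3. We prove that momentum restores the rate $O(1/\sqrt T)$ on the same class.

## 2. Related Work

### 2.1. Convergence of SAM

The $\log T/\sqrt T$ analysis in [1] follows that of GSAM [3]. Later work treats constant radii [4, 5] and weaker noise conditions [6]. A recent variant rescales SAM by gradient- or loss-dependent curvature bounds in order to go beyond global smoothness [7]. These nonconvex rates concern differentiable losses. For nonsmooth losses, Si and Yun [4] show that SAM with a constant radius can miss the minimizer of a convex function. Our bounds allow kinks of both signs.

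### 2.2. SGD on Nonsmooth Losses

Davis and Drusvyatskiy [9] obtain the rate $O(1/\sqrt T)$ for weakly convex losses, and Mai and Johansson [10] extend it to momentum. Davis et al. [11] and Bolte and Pauwels [12] cover ReLU networks, with asymptotic conclusions. These results are the closest to ours. We keep a finite-time bound, as in [9], while allowing the concave kinks of [11, 12].

### 2.3. Algorithms Designed for Nonsmooth Losses

For Lipschitz losses, Goldstein stationarity [13] can be reached at polynomial, dimension-free rates by randomizing the query points [14, 15] or the step lengths of a momentum method [16]. On that class, randomization is necessary [17]. Kong and Lewis [18] avoid it for differences of convex (DC) functions by using a line search with exact function values. Stochastic DC methods such as [19] need separate oracles for the two convex parts. We analyze the update that is actually run, and the decomposition appears only in the proof.

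## 3. Methodology

### 3.1. Preliminaries

#### 3.1.1. Problem Definition

Let $f(\theta)=\mathbb E_{\xi\sim\mathcal D}f_\xi(\theta)$, where $\xi$ is a mini-batch. Let $\Theta\subseteq\mathbb R^k$ be a convex set containing all iterates and perturbed points, and let $f(\theta_1)-\inf_\Theta f\le\Delta$.

Each function $\psi$ comes with a chosen vector field $\nabla\psi$, such as the output of back-propagation. We do not assume differentiability. Write $\nabla f=\mathbb E\nabla f_\xi$ and

$$D_\psi(z,y)=\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle .$$

All maps are jointly Borel, and $\xi$ ranges over a standard Borel space.

**Assumption 1.** There are $G>0$ and $L,\kappa\ge0$, and for each $\xi$ a pair $(h_\xi,\nabla h_\xi)$, such that $\|\nabla f_\xi\|\le G$ and $\|\nabla h_\xi\|\le\kappa$ on $\Theta$, and for all $y,z\in\Theta$,

$$D_{h_\xi}(z,y)\ge0,\qquad D_{f_\xi}(z,y)\ge-\tfrac L2\|z-y\|^2-D_{h_\xi}(z,y).\tag{1}$$

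Thus $h_\xi$ is convex and $f_\xi+h_\xi$ is weakly convex. We put $\bar G=G+\kappa$. Smooth losses satisfy (1) with $\kappa=0$. The next statement adapts Hartman's composition theorem for DC functions [20] to back-propagation.

**Proposition 3.1.** *Let $\Theta$ be compact and let there be finitely many batches. Suppose each $f_\xi$ is computed from $\theta$ by finitely many operations, each of which is a ReLU or is $C^2$ near the range of its inputs. Let $\nabla f_\xi$ be the output of back-propagation, with any fixed $\mathrm{ReLU}'(0)\in[0,1]$. Then Assumption 1 holds for some finite $G$ and $\kappa$, with $L=0$.*

This includes convolutions, skip connections, max-pooling, normalization with a positive stabilizer, and cross-entropy.

#### 3.1.2. Update of MeCAM

Fix $\epsilon>0$ and $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. MeCAM observes gradients $g_t,g_t^{sam},g_t^{meta}$ at $\theta_t,\theta_t+\delta_t,\theta_t-\delta_t$, where $\delta_t=\rho_tg_t/(\|g_t\|+\epsilon)$. It then sets

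$$d_t=(1-\alpha-\beta)g_t+\alpha g_t^{sam}+\beta g_t^{meta},\qquad \theta_{t+1}=\theta_t-\eta_td_t.\tag{2}$$

SGD is the case $\alpha=\beta=0$, and SAM is the case $\alpha=1$. Let $\mathcal F_t$ be the history before step $t$.

**Assumption 2.** The batch $\xi_t\sim\mathcal D$ is independent of $\mathcal F_t$. Each observed gradient has norm at most $G$. It equals $\nabla f_{\xi_t}$ at its query point, plus an error with mean zero given $\mathcal F_t$.

With zero errors, this is the practical method with a shared mini-batch. With $f_\xi\equiv f$, it is the unbiased oracle used in the proof of [1, Theorem 3.4].

### 3.2. Stationarity Metric

Near a kink, no single gradient need be small. We therefore average nearby gradients and charge for their distance. Call a random pair $(\xi,y)$ *admissible* if $\xi\sim\mathcal D$ and $y\in\Theta$. The point $y$ may depend on $\xi$. For $\lambda>0$, define

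$$\mathcal G_\lambda(\theta)=\inf_{(\xi,y)\text{ admissible}}\Big\{\|\mathbb E\nabla f_\xi(y)\|^2+\lambda^2\,\mathbb E\|y-\theta\|^2\Big\}.\tag{3}$$

This is a variant of the criterion of Zhang and Cutkosky [16]. It plays the role of $\|\nabla f(\theta)\|^2$.

**Lemma 3.2.** *Let $\theta\in\Theta$.*

*(a) We have $\mathcal G_\lambda(\theta)\le\|\nabla f(\theta)\|^2$. If every $\nabla f_\xi$ is $L$-Lipschitz and $\lambda\ge L$, then $\|\nabla f(\theta)\|^2\le2\mathcal G_\lambda(\theta)$.*

*(b) If $\mathcal G_\lambda(\theta)<\sigma^2$ with $\sigma>0$, some admissible pair satisfies $\|y-\theta\|\le\sqrt{G\sigma}/\lambda$ almost surely and $\|\mathbb E\nabla f_\xi(y)\|\le3\sigma$.*

Part (b) is Goldstein stationarity for the chosen gradient fields. With several batches, the neighborhoods are taken batch by batch. To treat the three query points together, we write

$$\Gamma_t=\max\{\mathcal G_\lambda(\theta_t),\ \mathcal G_\lambda(\theta_t+\delta_t),\ \mathcal G_\lambda(\theta_t-\delta_t)\}.$$

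### 3.3. MeCAM without Smoothness

**Convergence analysis.** The main result holds for any deterministic schedule with $\eta_t>0$ and $\rho_t\ge0$. Below, $C$ denotes an absolute constant. All proofs are in Supplementary Material A.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold, and let $\lambda>0$ satisfy $\lambda\ge4L$. Put $r_t=\rho_t+G\eta_t$, $S=\sum_{t=1}^T\eta_t$, and*

$$R=\frac1S\Big(\Delta+\frac{G\bar G}{\lambda}+\lambda\sum_{t=1}^T\eta_tr_t(\bar G+\lambda r_t)\Big).$$

*Then the iterates (2) satisfy*

$$\frac1S\sum_{t=1}^T\eta_t\,\mathbb E\Gamma_t\le C\Big(R+\frac{\kappa^2}{\log^2(2+\kappa^2/R)}\Big).\tag{4}$$

**Corollary 3.4.** *Take $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0/\sqrt t$. There are $C_1,C_2$, depending only on $\Delta,G,\kappa,\lambda,\eta_0,\rho_0$, such that*

$$\frac1T\sum_{t=1}^T\mathbb E\Gamma_t\le C\Big(R_T+\frac{\kappa^2}{\log^2(2+\kappa^2/R_T)}\Big),\qquad R_T=\frac{C_1+C_2\log T}{\sqrt T}.\tag{5}$$

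*For fixed $\kappa>0$, the left side is $O(\kappa^2/\log^2T)$ as $T\to\infty$. This order persists with $\lambda=4L+T^{1/8}$.*

For an $L$-smooth loss, take $\kappa=0$. Lemma 3.2(a) then turns (5) into the three inequalities of [1, Theorem 3.4], read in expectation. The choice $\lambda=4L+T^{1/8}$ makes the Goldstein radius in Lemma 3.2(b) shrink polynomially.

Algorithm 1 of [1] takes its third gradient on a Mixstyle loss $m=\mathbb Em_\xi$, a case that the theorem there does not treat. If the $m_\xi$ also satisfy Assumption 1, our upper bounds hold for the objective $(1-\beta)f+\beta m$; see Section A.3.1.

**Tightness analysis.** The logarithmic term is necessary even without noise.

**Theorem 3.5.** *Let $\kappa,\Delta>0$, $\alpha+\beta>0$ and $T\ge1$, and put*

$$\sigma=\frac{\kappa}{3\lceil\log_2(2T)\rceil+22+1/(\alpha+\beta)}.$$

*Fix any $\eta_t>0$ and $0<\rho_t\le\Delta/(2\sigma)$. There is a piecewise linear $f$ on $\mathbb R^{O(T)}$ that satisfies Assumption 1 with parameters $L=0$, $\kappa$ and $G=2\kappa$, and has $f(0)-\inf f=\Delta$, with the following property. When (2) is run from $0$ with exact gradients, $f$ is differentiable at all $3T$ query points, and*

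$$\mathcal G_\lambda(\theta_t)\ge\min\Big\{\frac{\sigma^2}4,\ \frac{\lambda^2\Delta^2}{8\kappa^2}\Big\}\qquad\text{for all }t\le T,\ \lambda>0.$$

For large $T$ this is $\Omega(\kappa^2/\log^2T)$, and the radius condition holds for every bounded schedule. Hence (5) is tight, even for the best iterate.

**Momentum analysis.** A faster rate requires a different base optimizer. Keep $d_t$ as in (2), set $u_0=0$, and update

$$u_t=(1-\gamma)u_{t-1}+\gamma d_t,\qquad\theta_{t+1}=\theta_t-\eta u_t,\qquad\gamma=\lambda\eta.\tag{6}$$

**Theorem 3.6.** *Suppose Assumptions 1 and 2 hold. Let $\lambda\ge L$, $\eta>0$, $0<\gamma\le1$ and $\rho_t\equiv\rho$. Then the iterates (6) satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\Gamma_t\le100\Big(\frac{\Delta+G^2/\lambda}{\eta T}+\lambda\eta G\bar G+\bar G\sqrt{\lambda G\rho}\Big).\tag{7}$$

With $\eta=\eta_0/\sqrt T$ and $\rho=\rho_0/T$, the bound is $O(1/\sqrt T)$ for every $\kappa$. With the larger radius $\rho_0/\sqrt T$, it is $O(T^{-1/4})$.

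## 4. Comparison with Existing Guarantees

The table lists the closest guarantees. Explicit rates refer to squared stationarity measures.

| Result | Loss | Method | Guarantee |
|---|---|---|---|
| [1] | smooth | MeCAM | $O(\log T/\sqrt T)$ |
| [9, 10] | weakly convex | SGD, momentum | $O(1/\sqrt T)$ |
| [11, 12] | definable, including ReLU networks | SGD | asymptotic |
| [14–16] | Lipschitz | added randomization | polynomial |
| [18] | DC | line search, exact oracle | polynomial |
| Theorems 3.3, 3.5 | Assumption 1 | unchanged MeCAM | $\Theta(\kappa^2/\log^2T)$ for $\kappa>0$ |
| Theorem 3.6 | Assumption 1 | MeCAM with momentum | $O(1/\sqrt T)$ |

The gain is in the class of losses. On smooth losses we do not beat the known $1/\sqrt T$ rate. Theorem 3.6 does not beat the rates of [15, 16] either; it dispenses with their randomization and allows batch-dependent perturbations.

Two limitations apply to networks. The iterates are assumed to stay in a bounded set, and the constant $\kappa$ from Proposition 3.1 can grow with the width and exponentially with the depth.

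## 5. Conclusion

We have extended the convergence theorem of MeCAM to a nonsmooth class that contains the networks on which it is used. On this class, the worst-case order of the plain method is exactly $\kappa^2/\log^2T$, while momentum gives a polynomial rate. Two questions remain open: (1) whether the term $\sqrt\rho$ in (7) is necessary, and (2) whether the analysis extends to Adam, the base optimizer in the experiments of [1].

---

# Supplementary Material

This supplement proves the statements of Section 3. Several ingredients are classical:

- Linearizing the two convex parts at opposite ends of a step underlies the DC algorithm [21].
- Using earlier iterates as comparison points appears in last-iterate analysis [22].
- The orthogonality of scales is of Littlewood–Paley type.
- The lower bound uses fresh coordinates at each step, as in [8], and the standard binary-tree factorization of the triangular sign matrix. The logarithmic cost of triangular truncation goes back to [23].

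## A. Proofs

### A.1. Proof of Proposition 3.1

Call a node $\psi$ of the computation *controlled* if $\nabla\psi$ is bounded and $|D_\psi|\le D_h$ for some pair $(h,\nabla h)$ with $\nabla h$ bounded. Then $h$ is convex and Lipschitz, and hence $\psi$ is Lipschitz. Coordinates are controlled by $h=0$. We proceed by induction.

Let $\psi=\Psi(\boldsymbol\psi)$, where $\Psi$ is $C^2$ and each component $\psi_i$ is controlled by $h_i$. The range of $\boldsymbol\psi$ is compact. After multiplying by a cutoff equal to one near this range, we may assume that $\Psi$ has bounded first and second derivatives. Back-propagation follows the chain rule, so

$$D_\psi(z,y)=D_\Psi(\boldsymbol\psi(z),\boldsymbol\psi(y))+\sum_i\partial_i\Psi(\boldsymbol\psi(y))\,D_{\psi_i}(z,y).$$

The first term is $O(\|z-y\|^2)$. Since $\Theta$ is bounded, a large multiple of $\|\cdot\|^2+\sum_ih_i$ controls $\psi$.

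Now let $\psi_+=\max\{\psi,0\}$, where $h$ controls $\psi$. Then $\nabla\psi_+(y)=\vartheta\nabla\psi(y)$, where $\vartheta\in[0,1]$ is a subgradient of the ReLU at $\psi(y)$. Hence $D_{\psi_+}\ge\vartheta D_\psi\ge-D_h$. It follows that $|D_{\psi_+}|\le D_{\psi_+}+2D_h$, so $\psi_++2h$ controls $\psi_+$.

Thus every $f_\xi$ is controlled. Take the largest constants over the batches. ∎

### A.2. Proof of Lemma 3.2

(a) The choice $y=\theta$ gives the first inequality. For the second, every admissible pair satisfies

$$\|\nabla f(\theta)\|\le\|\mathbb E\nabla f_\xi(y)\|+L(\mathbb E\|y-\theta\|^2)^{1/2}.$$

Square this and take the infimum.

(b) Take a pair whose value in (3) is below $\sigma^2$. By Markov's inequality, the event $\|y-\theta\|>\sqrt{G\sigma}/\lambda$ has probability at most $\sigma/G$. Replacing $y$ by $\theta$ on this event moves the mean gradient by at most $2\sigma$. ∎

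### A.3. Proof of Theorem 3.3

#### A.3.1. An Inequality for One Step

Normalize $h_\xi(\theta_1)=0$. Put $\phi_\xi=f_\xi+h_\xi$, $h=\mathbb Eh_\xi$ and $\phi=f+h$. Applying (1) along a finely subdivided segment shows that $h_\xi$ is $\kappa$-Lipschitz and $\phi_\xi$ is $\bar G$-Lipschitz.

Choose $y$ from $\theta_t,\theta_t+\delta_t,\theta_t-\delta_t$ by an independent draw with probabilities $1-\alpha-\beta,\alpha,\beta$. Let $Q_t$ be the conditional law of $(\xi_t,y)$ given $\mathcal F_t$. It is admissible, and under it $\|y-\theta_t\|\le\rho_t$. Define

$$v_t=\mathbb E_{Q_t}\nabla f_\xi(y),\qquad b_t=\mathbb E_{Q_t}\nabla h_\xi(y).$$

Then $v_t=\mathbb E[d_t\mid\mathcal F_t]$, $\|d_t\|\le G$, $\|b_t\|\le\kappa$ and $\mathbb E\|d_t-v_t\|^2\le G^2$. For $t\le0$, let $Q_t$ be the law of $(\xi,\theta_1)$.

The upper bounds use no other property of the oracle. For the Mixstyle version, enlarge $\xi$ by a label that selects $m_\xi$ when the third point is drawn and $f_\xi$ otherwise. The same properties then hold for $(1-\beta)f+\beta m$, with $\Delta$ and (3) defined for this mixture.

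**Lemma A.1.** *Almost surely, for all $x,z,z'\in\Theta$ and all $r\ge\rho_t+\|x-\theta_t\|$,*

$$\begin{aligned}\phi(x)-\phi(z)+h(x)-h(z')\le{}&-\langle v_t+b_t,z-x\rangle-\langle b_t,z'-x\rangle\\&+L\|z-x\|^2+4\bar Gr+Lr^2.\end{aligned}\tag{8}$$

*Proof.* Let $\|y-x\|\le r$. Apply (1) at $y$, and move the base point to $x$ using the Lipschitz bounds:

$$\begin{aligned}\phi_\xi(z)&\ge\phi_\xi(x)+\langle\nabla\phi_\xi(y),z-x\rangle-2\bar Gr-L\|z-x\|^2-Lr^2,\\ h_\xi(z')&\ge h_\xi(x)+\langle\nabla h_\xi(y),z'-x\rangle-2\kappa r.\end{aligned}$$

Add these and integrate with respect to $Q_t$. ∎

Inequality (8) holds for all $x,z,z'$ simultaneously. We may therefore substitute points from the future of the trajectory.

#### A.3.2. Averages of the Trajectory

Let $s_t=\sum_{i<t}\eta_i$ and $I_t=[s_t,s_{t+1})$. Define $d(s),v(s),b(s),r(s)$ to equal $d_t,v_t,b_t,r_t$ on $I_t$ for $1\le t\le T$, and to vanish outside $[0,S)$. The path

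$$x(s)=\theta_1-\int_{-\infty}^sd(s')\,ds'$$

interpolates the iterates. It lies in $\Theta$, is $G$-Lipschitz, and is constant on each side of $[0,S]$.

For random square-integrable functions of $s$, write $[p,q]=\mathbb E\int_{\mathbb R}\langle p(s),q(s)\rangle ds$ and $\|p\|_2^2=[p,p]$. For $\mu>0$, define the backward and forward averages

$$K_\mu p(s)=\int_0^\infty\mu e^{-\mu\tau}p(s-\tau)\,d\tau,\qquad K_\mu^*p(s)=\int_0^\infty\mu e^{-\mu\tau}p(s+\tau)\,d\tau.$$

Put $A_\mu=K_\mu^*-K_\mu$ and $\mathcal E(\mu)=\|K_\mu d\|_2^2$.

**Lemma A.2.** *The function $\mathcal E$ is continuous and nondecreasing. For $0<\mu<\mu'$,*

$$[d,K_\mu d]=\mathcal E(\mu),\qquad\int_0^\infty\mu e^{-\mu\tau}\|x(\cdot-\tau)-x\|_2^2\,d\tau=\frac{2\mathcal E(\mu)}{\mu^2},\tag{9}$$

$$[A_\mu d,A_{\mu'}d]=\frac{2\,(\mathcal E(\mu')-\mathcal E(\mu))}{\sinh\log(\mu'/\mu)}.\tag{10}$$

*Proof.* We use Plancherel's theorem in $s$. The multiplier of $K_\mu$ is $\mu/(\mu+i\omega)$. Its real part and its squared modulus both equal $\mu^2/(\mu^2+\omega^2)$. This gives continuity, monotonicity and the first identity.

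The function $x(\cdot-\tau)-x$ is obtained from $d$ by a multiplier of squared modulus $(2-2\cos\omega\tau)/\omega^2$. Its integral against $\mu e^{-\mu\tau}d\tau$ is $2/(\mu^2+\omega^2)$. This gives the second identity.

The multiplier of $A_\mu$ is $2i\mu\omega/(\mu^2+\omega^2)$. Hence (10) follows from

$$\frac{4\mu\mu'\omega^2}{(\mu^2+\omega^2)(\mu'^2+\omega^2)}=\frac{4\mu\mu'}{\mu'^2-\mu^2}\Big(\frac{\mu'^2}{\mu'^2+\omega^2}-\frac{\mu^2}{\mu^2+\omega^2}\Big).\qquad∎$$

#### A.3.3. Descent at One Scale

**Lemma A.3.** *For every $\mu\ge\lambda$,*

$$\tfrac12\mathcal E(\mu)\le[b,A_\mu d]+5(\mu/\lambda)RS.\tag{11}$$

*Proof.* Put $W=\sum_t\eta_tr_t(\bar G+\lambda r_t)$, so that $RS=\Delta+G\bar G/\lambda+\lambda W$. For $s\in I_t$ and $\tau>0$, apply (8) with

$$x=x(s),\qquad z=x(s-\tau),\qquad z'=x(s+\tau),\qquad r=r_t.$$

Integrate over $s\in[0,S]$. The left side becomes

$$\int_{S-\tau}^S\phi(x(s))\,ds-\tau\phi(x(0))+\int_0^\tau h(x(s))\,ds-\tau h(x(S)).$$

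By the Lipschitz bounds, this is at least

$$\tau\big(f(x(S))-f(x(0))\big)-G\bar G\tau^2\ge-\tau\Delta-G\bar G\tau^2.$$

Next integrate against $\mu^2e^{-\mu\tau}d\tau$. This turns $x(s-\tau)-x(s)$ into $K_\mu d(s)$, and $x(s+\tau)-x(s)$ into $-K_\mu^*d(s)$. Taking expectations and using (9), we obtain

$$-\Delta-\frac{2G\bar G}\mu\le-[v,K_\mu d]+[b,A_\mu d]+\frac{2L}\mu\mathcal E(\mu)+4\mu W.\tag{12}$$

For $s\in I_t$,

$$K_\mu d(s)=e^{-\mu(s-s_t)}K_\mu d(s_t)+(1-e^{-\mu(s-s_t)})\,d_t.$$

The first term is $\mathcal F_t$-measurable. Therefore

$$[d-v,K_\mu d]\le\sum_t\tfrac12\mu\eta_t^2\,\mathbb E\|d_t-v_t\|^2\le\mu W.$$

By (9), $[v,K_\mu d]\ge\mathcal E(\mu)-\mu W$. Substitute this into (12) and use $2L/\mu\le1/2$. ∎

#### A.3.4. Combining the Scales

**Lemma A.4.** *For every $J>0$,*

$$\mathcal E(\lambda)\le S\max\{20e^JR,\ 16\pi^2\kappa^2/J^2\}.$$

*Proof.* Suppose $\mathcal E(\lambda)>20e^JRS$. Monotonicity and (11) give

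$$\mathcal E(\mu)\le4[b,A_\mu d]\qquad\text{for all }\mu\in[\lambda,\lambda e^J].$$

Put $w(a)=1/\mathcal E(\lambda e^a)$, which is positive and nonincreasing, and set

$$Z=\int_0^Jw(a)\,A_{\lambda e^a}d\;da.$$

Dividing the preceding inequality by $\mathcal E(\mu)$ and integrating in $a=\log(\mu/\lambda)$ gives

$$J\le4[b,Z]\le4\kappa\sqrt S\,\|Z\|_2.\tag{13}$$

We have $w(a)w(a')\big(\mathcal E(\lambda e^{a'})-\mathcal E(\lambda e^a)\big)=w(a)-w(a')$. Hence (10) yields

$$\|Z\|_2^2=4\iint_{0\le a<a'\le J}\frac{w(a)-w(a')}{\sinh(a'-a)}\,da\,da'=4\int_0^J\frac1{\sinh\ell}\int_0^{J-\ell}\big(w(a)-w(a+\ell)\big)\,da\,d\ell.$$

The inner integral equals $\int_0^\ell w-\int_{J-\ell}^Jw$, which is at most $\ell\,w(0)$. Since $\int_0^\infty\ell/\sinh\ell\;d\ell=\pi^2/4$, we get $\|Z\|_2^2\le\pi^2/\mathcal E(\lambda)$. Inserting this into (13) proves the claim. ∎

#### A.3.5. Convergence in the Stationarity Metric

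Fix $s\in I_t$. Draw $\tau$ with density $\lambda e^{-\lambda\tau}$. Then draw $(\xi,y)$ from $Q_i$ if $s-\tau\in I_i$, and from $Q_0$ if $s-\tau<0$. For almost every trajectory, this mixture is admissible. Its mean gradient is

$$K_\lambda d(s)-K_\lambda(d-v)(s)+e^{-\lambda s}\nabla f(\theta_1).$$

The distance from $y$ to each query point of step $t$ is at most $r(s-\tau)+\|x(s-\tau)-x(s)\|+r(s)$. By (3),

$$\begin{aligned}\Gamma_t\le{}&3\|K_\lambda d(s)\|^2+3\|K_\lambda(d-v)(s)\|^2+3G^2e^{-2\lambda s}\\&+3\lambda^2\int_0^\infty\lambda e^{-\lambda\tau}\big(r(s-\tau)^2+\|x(s-\tau)-x(s)\|^2+r(s)^2\big)\,d\tau.\end{aligned}$$

The vectors $d_t-v_t$ are martingale differences. Young's convolution inequality gives $\int(K_\lambda\mathbf 1_{I_t})^2\le\lambda\eta_t^2/2$. Thus $\|K_\lambda(d-v)\|_2^2\le\frac12\lambda G^2\sum_t\eta_t^2$.

Integrate the bound on $\Gamma_t$ over $[0,S]$, take expectations, and use (9):

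$$\sum_t\eta_t\mathbb E\Gamma_t\le9\mathcal E(\lambda)+\tfrac32\lambda G^2\sum_t\eta_t^2+\frac{3G^2}{2\lambda}+6\lambda^2\sum_t\eta_tr_t^2\le9\mathcal E(\lambda)+6RS.$$

Lemma A.4 now gives, for every $J>0$,

$$\frac1S\sum_t\eta_t\mathbb E\Gamma_t\le186\,e^JR+\frac{144\pi^2\kappa^2}{J^2}.$$

Put $X=\kappa^2/R$ and $J=\frac12\log(2+X)$. Since $\sqrt{2+X}\le C\big(1+X/\log^2(2+X)\big)$ for all $X\ge0$, inequality (4) follows. ∎

### A.4. Proof of Corollary 3.4

We have $\eta_0\sqrt T\le S\le2\eta_0\sqrt T$, so $1/T\le2\eta_t/S$ for $t\le T$. With $r_0=\rho_0+G\eta_0$,

$$R\le\frac{\Delta+G\bar G/\lambda+\lambda\eta_0r_0\bar G(1+\log T)+3\lambda^2\eta_0r_0^2}{\eta_0\sqrt T}.$$

The right side of (4) is increasing in $R$, which proves (5). Both for fixed $\lambda$ and for $\lambda=4L+T^{1/8}$, the display gives $R=O(T^{-1/4})$. The remaining claims follow from (4). ∎

### A.5. Proof of Theorem 3.5

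**Vectors that encode the order of the steps.** Let $n=\lceil\log_2(2T)\rceil$. Take a complete binary tree with leaves $1,\dots,2^n$ from left to right. For a leaf $i$, define two vectors indexed by the internal nodes:

- $\mathbf a_i$ is the indicator of the $n$ ancestors of $i$.
- $\mathbf s_i$ is $+1$ or $-1$ at an ancestor, according as $i$ lies in its right or left subtree, and is zero elsewhere.

For $i\ne j$, only the lowest common ancestor contributes to $\langle\mathbf a_j,\mathbf s_i\rangle-\langle\mathbf s_j,\mathbf a_i\rangle$. This difference therefore equals $2\operatorname{sign}(i-j)$. Set

$$p_s=(\mathbf s_{2s},\mathbf a_{2s})/\sqrt{2n},\qquad q_t=\sqrt{n/2}\,(\mathbf a_{2t-1},-\mathbf s_{2t-1}).$$

Then $\|p_s\|=1$ and $\|q_t\|=n$. Moreover, $\langle q_t,p_s\rangle$ equals $1$ for $s\ge t$ and $-1$ for $s<t$.

**The loss.** Adjoin new orthonormal vectors $e_0,e_1,\dots,e_T,e_1',\dots,e_T'$, and let $\chi=\alpha+\beta$. The intended trajectory starts at $\theta_1=0$ and is given by

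$$g_t=\sigma(e_0+p_t+e_t),\qquad d_t=g_t+\sigma e_t',\qquad\theta_{t+1}=\theta_t-\eta_td_t.$$

Put $c_t=\rho_t/(\|g_t\|+\epsilon)>0$. For $t\le T$ and $j\in\{-1,0,1\}$, define

$$b_{t,j}=\sigma\big(3q_t+14je_t+14|j|e_t'\big),\qquad a_{t,j}=b_{t,j}+g_t+|j|(\sigma/\chi)e_t'.$$

All these vectors have norm at most $\sigma(3n+22+1/\chi)=\kappa$. Let

$$\phi_0(x)=\max_{t,j}\{\langle a_{t,j},x-\theta_t\rangle-|j|c_t\sigma^2\},\qquad h(x)=\max_{t,j}\{\langle b_{t,j},x-\theta_t\rangle-|j|c_t\sigma^2\},$$

and put $F=\phi_0-h$ and $f=\max\{F,-\Delta\}$.

Let $\nabla\phi_0$ and $\nabla h$ be the slopes of the first active pieces in a fixed order. Set $\nabla f=\nabla\phi_0-\nabla h$ where $F>-\Delta$, and $\nabla f=0$ elsewhere. Then $f+h=\max\{\phi_0,h-\Delta\}$ is convex, and $\nabla f+\nabla h$ is a subgradient of it. So Assumption 1 holds with $L=0$ and $G=2\kappa$.

Every $a_{t,j}$ has $e_0$-component $\sigma$, and every $b_{t,j}$ has $e_0$-component zero. Hence $\inf f=-\Delta$, and

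$$\langle\nabla f(x),e_0\rangle=\sigma\,\mathbf 1\{F(x)>-\Delta\}.\tag{14}$$

**The gradient at $\theta_s$.** Direct computation gives

$$\begin{aligned}\sigma^{-2}\langle b_{t,j},d_i\rangle&=3\langle q_t,p_i\rangle+14(j+|j|)\,\mathbf 1\{i=t\},\\ \sigma^{-2}\langle a_{t,j}-b_{t,j},d_i\rangle&=1+\langle p_t,p_i\rangle+(1+|j|/\chi)\,\mathbf 1\{i=t\}.\end{aligned}$$

The second quantity is nonnegative, and it is at most $2$ for $i\ne t$. So for $w\in\{a_{t,j},b_{t,j}\}$, the product $\langle w,d_i\rangle$ is positive for $i\ge t$ and negative for $i<t$. Summing over the steps between $s$ and $t$ gives $\langle w,\theta_s-\theta_t\rangle<0$ whenever $s\ne t$.

Thus $(s,0)$ is the unique active piece of both $\phi_0$ and $h$ at $\theta_s$. It follows that $F(\theta_s)=0$ and $\nabla f(\theta_s)=g_s$, so $\delta_s=c_sg_s$.

**The gradients at $\theta_s\pm\delta_s$.** For the same slopes $w$,

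$$\big|\sigma^{-2}\langle w,g_s\rangle-14j\,\mathbf 1\{s=t\}\big|\le6.$$

Let $\iota=\pm1$. At $\theta_s+\iota\delta_s$, the piece $(s,\iota)$ has value at least $(14-6-1)c_s\sigma^2=7c_s\sigma^2$. Every other piece has value at most $6c_s\sigma^2$. So $(s,\iota)$ is the unique active piece of both maxima, and

$$F(\theta_s+\iota\delta_s)=3\iota c_s\sigma^2\ge-\sqrt3\,\rho_s\sigma>-\Delta.$$

Both perturbed gradients therefore equal $g_s+(\sigma/\chi)e_s'$, and the direction in (2) is $d_s$. By induction, MeCAM follows the intended trajectory, and $f$ is affine near each query point.

**The metric.** Let $y$ be any random point, and let $\zeta=\mathbb P(F(y)\le-\Delta)$. On this event $\|y-\theta_t\|\ge\Delta/(2\kappa)$, because $F$ is $2\kappa$-Lipschitz. By (14), the expression in (3) is at least

$$(1-\zeta)^2\sigma^2+\zeta\lambda^2\Delta^2/(4\kappa^2).$$

The cases $\zeta\le1/2$ and $\zeta>1/2$ give the two terms of the minimum. ∎

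### A.6. Proof of Theorem 3.6

Since $\Gamma_t\le G^2$, the bound is trivial unless $\gamma T\ge1$ and $\lambda\rho\le G$, so we assume both. Set $u_t=0$ and $\theta_t=\theta_1$ for $t\le0$, and let the run continue past $T$. For all $t$, we have $\|u_t\|\le G$ and $\|u_t-u_{t-1}\|\le2\gamma G$.

**Descent.** For an integer $n\ge1$, the bound on the increments gives

$$\|\theta_{t-n}-\theta_t-n\eta u_{t-1}\|\le n^2\eta\gamma G,\qquad\|\theta_{t+n}-\theta_t+n\eta u_{t-1}\|\le2n^2\eta\gamma G.$$

Apply (8) with $x=\theta_t$, $z=\theta_{t-n}$, $z'=\theta_{t+n}$ and $r=\rho$. The leading terms containing $b_t$ cancel. Using $L\eta\le\gamma$ and $L\rho\le G$, we obtain

$$\phi(\theta_t)-\phi(\theta_{t-n})+h(\theta_t)-h(\theta_{t+n})\le-n\eta\langle v_t,u_{t-1}\rangle+4n^2\eta\gamma G\bar G+5\bar G\rho.$$

Summed over $1\le t\le T$, the left side equals

$$\sum_{j=0}^{n-1}\big(\phi(\theta_{T-j})-\phi(\theta_1)\big)+\sum_{j=1}^n\big(h(\theta_j)-h(\theta_{T+j})\big).$$

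Comparing these points with $\theta_1$ and $\theta_T$ shows that the sum is at least $-n\Delta-3n^2\eta G\bar G$. Choose $n=1+\lfloor\eta^{-1}\sqrt{\rho/(\lambda G)}\rfloor$ and use $1/T\le\gamma$:

$$\frac1T\sum_{t=1}^T\langle v_t,u_{t-1}\rangle\le\frac\Delta{\eta T}+7n\gamma G\bar G+\frac{5\bar G\rho}{n\eta}\le\frac\Delta{\eta T}+7\gamma G\bar G+12\bar G\sqrt{\lambda G\rho}.$$

The recursion (6) also gives

$$\|u_t\|^2-\|u_{t-1}\|^2\le2\gamma\langle d_t,u_{t-1}\rangle-2\gamma\|u_{t-1}\|^2+4\gamma^2G^2.$$

Sum over $t$ and take expectations. Since $u_0=0$ and $u_{t-1}$ is $\mathcal F_t$-measurable,

$$U:=\frac1T\sum_{t=1}^T\mathbb E\|u_{t-1}\|^2\le\frac\Delta{\eta T}+9\gamma G\bar G+12\bar G\sqrt{\lambda G\rho}.\tag{15}$$

**The metric.** At step $t$, use in (3) the mixture of the laws $Q_{t-j}$, $j\ge1$, with weights $w_j=\gamma(1-\gamma)^{j-1}$. Its mean gradient is

$$u_{t-1}-\sum_{j=1}^{t-1}w_j(d_{t-j}-v_{t-j})+(1-\gamma)^{t-1}\nabla f(\theta_1).$$

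The martingale sum has second moment at most $\gamma G^2$. Averaged over $t$, the expected squared norm of the mean gradient is thus at most $3U+3\gamma G^2+3G^2/(\gamma T)$.

A point drawn from $Q_{t-j}$ is within $2\rho+\|\theta_{t-j}-\theta_t\|$ of each query point of step $t$. By the Cauchy–Schwarz inequality,

$$\frac1T\sum_{t=1}^T\mathbb E\|\theta_{t-j}-\theta_t\|^2\le\eta^2j^2U.$$

Since $\sum_jw_jj^2\le2/\gamma^2$, the distance term in (3) contributes at most $8\lambda^2\rho^2+4U$ on average. Altogether,

$$\frac1T\sum_{t=1}^T\mathbb E\Gamma_t\le7U+3\gamma G^2+\frac{3G^2}{\gamma T}+8\lambda^2\rho^2.$$

Finally, $\lambda\rho\le G$ implies $\lambda^2\rho^2\le G\sqrt{\lambda G\rho}$. Substituting (15) gives (7). ∎
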